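# The Speed of the Mutation-or-Selection Strategy on a Slope and Its Analysis by Records

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the mutation-or-selection evolutionary strategy (MOSES), a binomial number of individuals mutate at each generation, always those with the first labels, while the others copy the best solution. This paper asks how fast the population descends a linear slope, and whether the hierarchy of labels helps. The speed $v$ is determined asymptotically when the mean number $m$ of mutants tends to infinity and the mutation probability stays away from one. On the integer line, $1-v\sim 2e^{-\gamma}\ln\ln m/\log_2 m$, where $\gamma$ is Euler's constant. Equivalents are also obtained for classes of bounded and unbounded mutations. At a fixed mutation probability, $n$ hierarchical individuals descend only as fast as $n^{\theta+o(1)}$ individuals which mutate independently. Here $\theta=0$ on the integer line, $0.27<\theta<0.30$ for continuous uniform mutation in a square, and $\theta=1/e$ for two-sided exponential mutation.**

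***Index Terms*— Evolutionary strategy, last passage percolation, progress rate, records, tracking, traveling fronts.**

## I. Introduction

The strategy MOSES of François [7] evolves $n$ labeled solutions. At each generation, a number $N$ is drawn from the distribution $bin(n,p)$. The individuals $1,\dots,N$ mutate, and the others become copies of the best one. Low labels therefore wander for a long time, whereas high labels stay near the best solution. In [7], this hierarchy is presented as the main feature of the method and is credited with its ability to follow a moving optimum. The simulations there show a traveling cluster led by the best individual.

How fast does this cluster travel, and what does the hierarchy contribute to its speed? These questions do not seem to have been asked. This work answers them for linear objectives and large populations. In all the cases compared, the hierarchy slows the population down. Choosing the $N$ mutants at random, which changes neither their number nor the cost of a generation, gives the same speed with at most $n^{1/2+o(1)}$ individuals. On the integer line, $n^{o(1)}$ individuals suffice.

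Two effects are responsible. First, only about $\sqrt{np}$ fresh copies of the best solution start to mutate in a generation. Second, the copies which start together tend to be replaced together. The second effect does not average out as $n$ grows. It is governed by the records of the sequence of binomial draws, and it produces the constants in the results.

Section II reviews related work. Section III defines the model. Section IV gives the speed of MOSES (Theorems 4.1–4.3). Section V compares it with all other ways of choosing the mutants. The proofs are in the Appendix.

## II. State of the Art and Presentation of the Algorithms

### A. Convergence and Speed of Finite Populations

The analysis in [7] lets $p$ decrease to zero and gives population sizes and cooling schedules for which MOSES converges. It was continued in [8], where the critical height is identified for large populations and the optimal convergence exponent is bounded. These results concern rare escapes from local minima, and they do not describe the motion of a population with many mutants.

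Progress rates on linear functions are classical for evolution strategies [3]. Bérard and Bienvenüe [1] obtained limit theorems for a mutation-selection algorithm on the integers with linear fitness. Lengler and Ravi [10] recently bounded the progress rate of the $(\mu+1)$ strategy under translation invariant mutation. The usefulness of populations for tracking was proved, for other algorithms, in [6].

When $n$ particles branch and the $n$ best offspring are kept, Brunet and Derrida [4] predicted that the speed approaches its limit at the rate $(\ln n)^{-2}$. Bérard and Gouéré [2] proved this for a large class of steps. Comets, Quastel, and Ramírez [5] treated a related front as a last passage percolation. The last passage viewpoint is borrowed here, together with the standard use of first moment bounds on blocks of generations. The results of these papers do not apply to MOSES, in which a copy costs one generation without mutation and the replacements of different individuals are strongly dependent.

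### B. Presentation of the Algorithms

A *rule* is any way of choosing, at each generation $t$, a set $I_t\subset\{1,\dots,n\}$. The labels in $I_t$ mutate, and the others copy the best individual of generation $t-1$. Two rules are of particular interest.

1) In *MOSES*, $I_t=\{1,\dots,N_t\}$, where the $N_t$ are independent with distribution $bin(n,p)$.
2) In the *shuffled rule*, each label belongs to $I_t$ with probability $p$, independently of everything else.

The number of mutants has the same distribution under both rules. Its mean is denoted by $m=np$.

The formal definition in [7, Sec. III-A] forbids a mutation to land on the current best solution. This *exclusion* is absent from the informal description in [7, Sec. II-B]. It has no effect on continuous mutations, but it matters on the integer line.

## III. Mathematical Description

### A. Formal Description and Hypotheses

The objective is $f(x)=-x$. Let $X_t^i$ be the position of label $i$ at generation $t$, and let $B_t=\max_iX_t^i$ be the best position. Let $(\xi_t^i)$ be independent copies of a real variable $\xi$, independent of $(N_t)$. The *free model* is

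$$X_t^i=\begin{cases}X_{t-1}^i+\xi_t^i,& i\in I_t,\\ B_{t-1},& i\notin I_t.\end{cases}\tag{1}$$

By projection, it describes any linear objective on $\mathbb R^d$ under translation invariant mutation without exclusion. One of the following hypotheses will be assumed.

- **(H1)** $\xi$ is bounded, $\xi\le1$, and $\ln P(\xi\ge1-y)\sim\zeta\ln y$ as $y\downarrow0$, for some $\zeta>0$. Put $\lambda(m)=\zeta\ln\ln m$.
- **(H2)** $\xi$ is bounded, $\xi\le1$, and $P(\xi=1)=q\in(0,1)$. Put $\lambda(m)=\ln(1/q)$.
- **(H3)** $\xi$ is symmetric, and $-\ln P(\xi>x)\sim x^\alpha$ as $x\to\infty$, for some $\alpha>0$.

Uniform mutation in a square is the continuous version of the operator used in the experiments of [7]. After scaling, it satisfies (H1), with $\zeta=1$ if the gradient is parallel to a side and $\zeta=2$ otherwise. Scaled two-sided exponential and Gaussian mutations satisfy (H3) with $\alpha=1$ and $\alpha=2$.

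The *line model* is the formal algorithm of [7] on the nearest neighbor graph of $\mathbb Z$. It follows (1) with $\xi=\pm1$ equally likely, except that a mutant located at $B_{t-1}-1$ always moves to $B_{t-1}-2$.

### B. Basic Properties

In both models,

$$|B_t-B_{t-1}|\le W_t:=\max_{i\in I_t}|\xi_t^i|,\tag{2}$$

where an empty maximum is zero. Consider MOSES or the shuffled rule with $0<p<1$. The generations with $I_t=\emptyset$ make the population uniform and cut the trajectory into independent, identically distributed cycles. Hence $B_t/t$ converges, almost surely and in mean, to a *speed* $v$ which does not depend on the initial population. By the Markov property, for every $L\ge1$,

$$\inf_xE_x[B_L-B_0]\le Lv\le\sup_xE_x[B_L-B_0],\tag{3}$$

where $x$ runs over the initial populations.

Now consider MOSES. Write $N_t=F^{-1}(U_t)$, where $F$ is the binomial distribution function and the $U_t$ are independent and uniform on $(0,1)$. Intervals of generations are intervals of integers. For $s<t$, the labels which are replaced at $s$ and mutate at $s+1,\dots,t$ form the *cohort*

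$$C(s,t)=\{i:\ N_s<i\le\min(N_{s+1},\dots,N_t)\}.\tag{4}$$

Call $[s,t]$ *admissible* if $U_s=\min(U_s,\dots,U_t)$. Singletons are admissible, and so is every interval with a nonempty cohort.

Put $S^i(s,t)=\xi^i_{s+1}+\dots+\xi^i_t$. In the free model,

$$B_t\ge B_{s-1}+S^i(s,t)\ \text{ if } i\in C(s,t),\qquad B_s\ge B_{s-1}\ \text{ if }N_s<n.\tag{5}$$

Conversely, take a best individual at time $L$ and go back to its last replacement, at time $s$ say. Repeat with a best individual at time $s-1$. Stop on reaching time zero or an individual which has never been replaced. This gives the *lineage decomposition*, which consists of an integer $r\in[0,L]$ and a partition of $[r+1,L]$ into admissible intervals, with two properties.

i) For each interval $[s,t]$, the difference $B_t-B_{s-1}$ is zero if $s=t$, and equals $S^i(s,t)$ for some $i\in C(s,t)$ otherwise.

ii) If $r\ge1$, then $B_r-B_0\le S^i(0,r)$ for some $i\le\min(N_1,\dots,N_r)$.

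## IV. Speed on a Slope

### A. Combinatorial Indexes

Two indexes describe the free model. For $j\ge0$, let $\mathcal P_j$ be the set of $u\in[0,1]^{j+1}$ such that $u_i+u_{i+1}>1$ for $1\le i\le j$. Put $A_0=1$ and $A_i=1+u_1+\dots+u_i$. The first index is

$$\kappa=\sum_{j\ge0}\kappa_j,\qquad \kappa_j=\int_{\mathcal P_j}\frac{A_0^{-1}+\dots+A_j^{-1}}{A_0\cdots A_j}\,du.\tag{6}$$

The first three terms are $1$, $1/2$, and $1-2\ln(3/2)$. The Appendix shows that $1.68<\kappa<1.85$.

For $\alpha>0$, put $\beta=\max(0,1-1/\alpha)$, $w(0)=0$, and $w(j)=j^\beta$ for $j\ge1$. Let $Z_L$ be the maximum of $\sum w(t-s)$ over the partitions of $[1,L]$ into admissible intervals $[s,t]$. The second index and its unconstrained counterpart are

$$c_\alpha=\lim_{L\to\infty}\frac{E[Z_L]}L,\qquad c_\alpha^*=\max_{j\ge1}\frac{w(j)}{j+1}.\tag{7}$$

The limit exists by superadditivity, and $c_\alpha\le c_\alpha^*$.

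### B. Main Results

In the three theorems, $v$ is the speed of MOSES. The parameters $n$ and $p$ vary in any way such that $m=np\to\infty$ and $p\le p_0$ for a fixed $p_0<1$. The distribution of $\xi$ is fixed.

*Theorem 4.1:* In the line model,

$$1-v\sim 2e^{-\gamma}\,\frac{\ln\ln m}{\log_2m}.\tag{8}$$

*Theorem 4.2:* In the free model under (H1) or (H2),

$$1-v\sim2\kappa\,\frac{\lambda(m)}{\ln m}.\tag{9}$$

*Note:* Removing the exclusion from the line model gives (H2) with $q=1/2$, and then $1-v\sim2\kappa/\log_2m$. The exclusion thus changes the order of $1-v$, because it prevents any individual from overtaking the best one.

*Theorem 4.3:* In the free model under (H3),

$$v\sim c_\alpha\left(\tfrac12\ln m\right)^{1/\alpha}.\tag{10}$$

Moreover $c_\alpha\ge1/e$, with equality when $\alpha\le1$.

*Note:* The speed is the threshold for catching a moving optimum. Let $f_t(x)=|x-x_0-ct|$, with $x_0>B_0$. Until some individual reaches or passes the optimum, the dynamics are those of the slope. Since $B_t/t\to v$, this event occurs almost surely if $c<v$. If $c>v$, its probability tends to zero as $x_0\to\infty$.

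### C. Record Arguments

A time $t\ge s$ is a *record from $s$* if $U_t=\min(U_s,\dots,U_t)$. Given an integer $h\ge1$, a time $s$ is *durable* if $[s,s+h]$ is admissible.

Informally, with bounded mutations, the luckiest member of a cohort of size $\sqrt m$ can keep nearly full speed for some number $h$ of generations. The cohort born at $s$ survives that long only if $s$ is durable. In the line model, a new cohort can take the lead only after the previous one has stopped. The population then loses one generation at each record until a durable record appears. The next lemma measures this loss.

*Lemma 4.1:* Let $d$ be the first durable time in $[1,\infty)$. Then $d$ is a record from $1$. Let $T=d+h$, and let $R$ be the number of records from $1$ in $[1,d]$. As $h\to\infty$,

$$E[T]=\exp\left(1+\tfrac12+\dots+\tfrac1h\right)\sim e^\gamma h,\qquad E[R]\sim\ln h.\tag{11}$$

In the free model, cohorts compete, and selection retains a lineage which has been copied nearly as few times as possible. This leads to a partition problem.

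*Lemma 4.2:* Let $Q_h(L)$ be the least number of admissible intervals, each with at most $h$ elements, which partition $[1,L]$. There are numbers $\pi_h$ such that, uniformly in $L$,

$$E[Q_h(L)]=\pi_hL+O(h),\qquad \lim_{h\to\infty}h\pi_h=\kappa.\tag{12}$$

Waiting for a record which stands for $h$ steps is a known rule for cutting data streams [12], and no novelty is claimed for the elementary Lemma 4.1. Minima of sliding windows, which enter the proof of Lemma 4.2, are used for sampling in [11].

## V. Comparison With Other Rules

The following theorem bounds the speed of every rule, including adaptive ones. Under (H1) and (H3), the shuffled rule attains the bound to the stated order.

*Theorem 5.1:* Let $n\to\infty$. For every rule, almost surely,

$$\limsup_{t\to\infty}\frac{B_t}t\le\begin{cases}1-(1-o(1))/\log_2n&\text{in the line model},\\ 1-(1-o(1))\lambda(n)/\ln n&\text{under (H1)},\\ (c_\alpha^*+o(1))(\ln n)^{1/\alpha}&\text{under (H3)},\end{cases}\tag{13}$$

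where the terms $o(1)$ do not depend on the rule. For fixed $p\in(0,1)$, the speed $v'$ of the shuffled rule satisfies

- $1-v'\le(1+o(1))\ln(2/p)/\ln n$ in the line model;
- $1-v'\sim\lambda(n)/\ln n$ under (H1);
- $v'\sim c_\alpha^*(\ln n)^{1/\alpha}$ under (H3).

Substituting a power of $n$ for the population size and comparing with (8)–(10) gives the cost of the hierarchy.

*Corollary 5.1:* Fix $p\in(0,1)$, and define $\theta$ by Table I. For every fixed $\theta'>\theta$ and all large $n$, the shuffled rule with $\lceil n^{\theta'}\rceil$ individuals is faster than MOSES with $n$ individuals. For every fixed $\theta'\in(0,\theta)$ and all large $n$, every rule with $\lceil n^{\theta'}\rceil$ individuals is slower.

TABLE I
EXPONENT OF THE EQUIVALENT POPULATION SIZE

| Model | $\theta$ |
|---|---|
| Line model | $0$ |
| Free model, (H1), any $\zeta$ | $1/(2\kappa)\in(0.27,0.30)$ |
| Free model, (H3), any $\alpha$ | $\frac12(c_\alpha/c_\alpha^*)^\alpha\le\frac12$ |
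| Free model, (H3), $\alpha=1$ | $1/e$ |

## VI. Conclusion

On a linear slope and for the mutations considered, the large population speed of MOSES is determined by the fluctuations of the binomial draws. Their size $\sqrt m$ fixes the size of a cohort, and their relative order decides which cohorts survive. Shuffling the labels removes both losses without additional evaluations of $f$.

The results are asymptotic on a logarithmic scale, and they are not numerical predictions for moderate $n$. They do not exclude that the long walks of the first labels are useful on rugged landscapes. The exact value of $c_\alpha$ for $\alpha>1$ and the effect of the exclusion on lattices of higher dimension remain open.

## Appendix

*Note:* The events that $s+i-1$ is a record from $s$, for $i\ge1$, are independent with probabilities $1/i$ (see [9]). If $R$ counts the records among $j$ terms, it follows that $E[2^R]=j+1$. For an interval $J$, let $V(J)$ be the maximum, over $s\in J$, of the number of records from $s$ lying in $J$. Then

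$$E[2^{V(J)}]\le|J|(|J|+1).\tag{14}$$

### A. Proof of Lemma 4.1

If $d$ were not a record, the minimizer of $U$ on $[1,d]$ would be an earlier durable time. Thus $d$ is found by following the successive records until one stands for $h$ steps. Disjoint intervals of $h+1$ elements are admissible independently with probability $1/(h+1)$, so $E[T]<\infty$.

Suppose that a record of value $u$ has just occurred. The mean number of further observations needed to decide whether it is durable is $g(u)=\sum_{j=0}^{h-1}(1-u)^j$. It is beaten within $h$ steps with probability $ug(u)$, and the new record is then uniform on $(0,u)$.

Let $a(u)$ be the mean remaining time. Let $b(u)$ be the mean remaining number of records, including the current one. Both are bounded by $1+E[T]$, and

$$a(u)=g(u)\Big(1+\int_0^ua\Big),\qquad b(u)=1+g(u)\int_0^ub.$$

Solving these linear equations gives

$$E[T]=1+\int_0^1a=\exp\int_0^1g,\qquad E[R]=\int_0^1b=\int_0^1\exp\Big(\int_u^1g\Big)du.$$

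Now $\int_u^1g=\sum_{j=1}^h(1-u)^j/j$. At $u=0$ this is $H_h=1+\dots+1/h$, which proves the first formula. In general, the sum is at most $\min(H_h,\ln(1/u))$ and at least $\ln(1/u)-1/(uh)$. Hence, for $1\le A\le h$,

$$e^{-1/A}\ln(h/A)\le E[R]\le1+H_h.$$

Let $h\to\infty$ and then $A\to\infty$. □

### B. Proof of Lemma 4.2

Reverse time, so that each piece of the partition must have its minimum at its right end. Extend the reversed sequence to an independent uniform sequence indexed by $\mathbb Z$, still denoted by $U$. In this proof, $x$ is durable if $U_x<\min(U_{x+1},\dots,U_{x+h})$ for the new sequence.

Let $\varphi(x)$ be the minimizer of $U$ on $[x+1,x+h]$. The longest allowed piece starting at $x+1$ ends at $\varphi(x)$. A final segment of an allowed piece is allowed, so the number of pieces needed for $[x+1,L]$ is nonincreasing in $x$. The longest piece is therefore an optimal choice as long as $x+h\le L$. Consequently, $Q_h(L)$ differs by at most $h$ from the number of points $d_i=\varphi^i(0)$ in $[1,L]$.

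If $d>x$ is durable, then $\varphi(x)\le d$. Thus the orbit visits every positive durable time. For a durable $d$, let $G(d)$ be the number of iterations leading to the next durable time. The number of orbit points in $[1,L]$ differs from the sum of $G(d)$ over the durable $d\in[1,L]$ by at most the sum of the distances from $0$ and from $L$ to the next durable times. These distances have mean $O(h)$ by Lemma 4.1. By stationarity, the first part of (12) holds with

$$\pi_h=\sum_{j\ge0}P(0\text{ is durable},\ G(0)>j).\tag{15}$$

Put $z_i=U_{d_i}$ and $\Delta_i=d_i-d_{i-1}\in[1,h]$. A time $x$ fails to be durable exactly when $U_{\varphi(x)}<U_x$. The event in (15) is therefore

$$U_0<z_1,\qquad z_1>z_2>\dots>z_{j+1}.$$

On this event, for $1\le i\le j$, the point $d_{i+1}$ lies outside the window whose minimum is $z_i$. This means that $\Delta_i+\Delta_{i+1}>h$.

Fix steps $\Delta_1,\dots,\Delta_{j+1}$ satisfying these inequalities. The event occurs with these steps if and only if:

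- the values $z_i$ at the prescribed points decrease, and $U_0<z_1$;
- the other $h-1$ values in $[1,h]$ exceed $z_1$;
- for $1\le i\le j$, the $\Delta_i-1$ values in $(d_{i-1}+h,d_i+h]$ other than $z_{i+1}$ exceed $z_{i+1}$.

Put $y_i=1-z_i$, $b_0=h$, and $b_i=h+\Delta_1+\dots+\Delta_i$. The probability is

$$\int_{0<y_1<\dots<y_{j+1}<1}(1-y_1)y_1^{h-1}\prod_{i=1}^jy_{i+1}^{\Delta_i-1}\,dy=\prod_{i=0}^j\frac1{b_i}-\prod_{i=0}^j\frac1{b_i+1}.$$

This difference is at most $(\sum_i b_i^{-1})\prod_i b_i^{-1}$. For fixed $j$, it is equivalent to this bound as $h\to\infty$, uniformly in the steps. Summing over the steps, with $u_i=\Delta_i/h$, gives a Riemann sum, and $h$ times the $j$th term of (15) tends to $\kappa_j$.

Since $b_i\ge h(1+\lfloor i/2\rfloor)$, the same quantity is bounded by $(j+1)/\prod_{i=0}^j(1+\lfloor i/2\rfloor)$, which is summable in $j$. Dominated convergence gives $h\pi_h\to\kappa$. □

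*Bounds on $\kappa$:* Clearly $\kappa_0=1$. Integrating out the last variable gives

$$\kappa_1=\int_0^1\big(1-(1+u)^{-2}\big)du=\frac12,$$

$$\kappa_2=\int_{\mathcal P_1}\big(A_1^{-1}+A_1^{-2}-A_2^{-1}-A_2^{-2}\big)du=1-2\ln\frac32.$$

Let $j\ge2$, so that $A_j\ge2$. In $\kappa_{j+1}$, integration over $u_{j+2}$ produces the factor $u_{j+1}$, and $u_{j+1}/A_{j+1}\le1/3$. The additional term in the numerator multiplies it by at most $4/3$. Hence $\kappa_{j+1}\le\frac49\kappa_j$, and

$$1.68<\tfrac32+\kappa_2\le\kappa\le\tfrac32+\tfrac95\kappa_2<1.85.$$

### C. Size of the Cohorts

Put $\ell=\ln m$. A property holds *typically* if it fails with probability $O(\ell^{-6})$, uniformly in the initial population. The variables $\xi^i_t$ are called the draws of label $i$, whether or not they are used.

*Lemma 6.1:* Let $L\le\ell^3$.

a) Typically, $N_s<n$ for all $s\in[1,L]$.

b) For some pairs $1\le s<t\le L$, prescribe a condition on the draws at times $s+1,\dots,t$ which has probability at least $m^{-1/2}\ell^{14}$. Typically, for each such pair with $[s,t]$ admissible, some label of $C(s,t)$ meets the condition.

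c) For each $s\in[1,L]$, prescribe a condition on the draws after time $s$ which has probability at most $m^{-1/2}\ell^{-9}$. Typically, for every $s$, no label of $C(s,s+1)$ meets it. The same holds for the labels $i\le N_{s+1}$, with $s\in[0,L]$, if the probabilities are at most $m^{-1}\ell^{-9}$.

*Proof:* Part a) fails with probability at most $Lp^n\le Lp_0^m$.

With probability at least $1-\ell^{-6}$, the values $U_1,\dots,U_L$ are at least $\ell^{-12}$ apart. The atoms of $bin(n,p)$ are at most $K/\sqrt m$, where $K$ depends only on $p_0$. Thus, for $u<u'$,

$$F^{-1}(u')-F^{-1}(u)\ge(u'-u)\sqrt m/K-1.$$

On the above event and for large $m$, every admissible $[s,t]\subset[1,L]$ with $s<t$ has $|C(s,t)|\ge\sqrt m\,\ell^{-13}$. The draws are independent of $U$, so b) fails with probability at most $\ell^{-6}+L^2e^{-\ell}$.

Finally, $E|C(s,s+1)|=E(N_{s+1}-N_s)_+\le\sqrt m$ and $E[N_{s+1}]=m$. A union bound gives c). □

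### D. Proof of Theorem 4.1

Put $L=\lfloor\ell^3\rfloor$, $k=\log_2\sqrt m$, and

$$h=\lfloor k-14\log_2\ell\rfloor,\qquad\delta=\lceil23\log_2\ell\rceil+1,\qquad h_0=\lceil3k\rceil.$$

Durability refers to this $h$. Call generation $t$ a *stall* if $B_t\le B_{t-1}$.

*Step 1: Location of the stalls.* If $t$ is not a stall, then $B_t=B_{t-1}+1$. The individuals at $B_t$ are then those which were at $B_{t-1}$, mutated, and drew $+1$.

If $s$ is a stall and $N_s<n$, then $B_s=B_{s-1}$. By the exclusion, the individuals at $B_s$ are then exactly the labels greater than $N_s$. After such a stall, the interval $(s,t]$ is free of stalls if and only if some label of $C(s,t)$ draws $+1$ throughout $(s,t]$.

We have $2^{-h}\ge m^{-1/2}\ell^{14}$, $2^{-h-\delta}\le m^{-1/2}\ell^{-9}$, and $2^{-h_0}\le m^{-3/2}$. By Lemma 6.1, the stalls typically obey the following description up to time $L$.

1) The first stall occurs by time $h_0$.
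2) After a stall $s$ which is not durable, the next stall is the first $t>s$ with $U_t<U_s$.
3) After a durable stall $s$, the next stall lies in $(s+h,s+h+\delta]$.

*Step 2: An auxiliary process.* The following variables are defined on the whole probability space. Let $\sigma_0$ be the minimum of $h_0$ and the first stall. Given $\sigma_j$, let $d_j$ be the first durable time in $[\sigma_j,\infty)$, and put $\tau_j=d_j+h$. Let $\sigma_{j+1}$ be the minimum of $\tau_j+\delta$ and the first stall after $\tau_j$.

*Mark* the records from $\sigma_j$ in $[\sigma_j,d_j]$, and let $M_j$ be their number. By Step 1 and the first assertion of Lemma 4.1, marks and stalls typically coincide in $[1,L]$.

The $\tau_j$ are stopping times for the filtration $(\mathcal F_t)$ generated by $U$ and the draws. Fix $j$ and put $J=(\tau_j,\tau_j+\delta]$, so that $\sigma_{j+1}\in J$. Let $(T,R)$ and $(T',R')$ be the variables of Lemma 4.1 for the sequences starting at $\tau_j+1$ and at $\tau_j+\delta+1$. Then

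$$T\le\tau_{j+1}-\tau_j\le\delta+T',\qquad R-V(J)\le M_{j+1}\le R'+V(J).\tag{16}$$

The first two inequalities hold because the first durable time is nondecreasing in the starting point. The third is trivial if $J$ contains a durable time, since then $R\le V(J)$. Otherwise, every record counted by $R$ and lying beyond $J$ is counted by $M_{j+1}$. For the fourth, at most $V(J)$ of these marks lie in $J$, and those beyond $J$ are counted by $R'$.

By (14) and Jensen's inequality, $E[V(J)\mid\mathcal F_{\tau_j}]=O(\ln\delta)=o(\ln h)$. Lemma 4.1 and (16) give, with deterministic error bounds,

$$E[\tau_{j+1}-\tau_j\mid\mathcal F_{\tau_j}]=(1+o(1))e^\gamma h,\qquad E[M_{j+1}\mid\mathcal F_{\tau_j}]=(1+o(1))\ln h.$$

*Step 3: Counting.* Let $\nu=\min\{j:\tau_j\ge L\}$, which is at most $L$. Multiply the last two relations by the indicator of $\{\tau_j<L\}$, take expectations, and sum over $j$. This yields

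$$E[\tau_\nu-\tau_0]\sim e^\gamma h\,E[\nu],\qquad E[M_1+\dots+M_\nu]\sim(\ln h)\,E[\nu].$$

Since $\sigma_0\le h_0$ and $\sigma_\nu\le L+\delta$, Lemma 4.1 shows that $\tau_0$ and $\tau_\nu-L$ have mean $O(\ell)$. The number of marks in $[1,L]$ differs from $M_1+\dots+M_\nu$ by at most $\tau_0+\tau_\nu-L$. Its mean is therefore equivalent to $Le^{-\gamma}(\ln h)/h$.

This number typically equals $L-(B_L-B_0)$, and both quantities always lie in $[0,2L]$. All estimates are uniform in the initial population. By (3), $1-v\sim e^{-\gamma}(\ln h)/h$, which is (8). □

### E. Proof of Theorem 4.2

Put $L=\lfloor\ell^3\rfloor$, $\lambda=\lambda(m)$, and $k=\ell/(2\lambda)$. Then $k=O(\ell)$ and $\ln k\sim\ln\ell$. Fix $\varepsilon\in(0,1)$, and put

$$h_-=\lfloor(1-\varepsilon)k\rfloor,\qquad h_+=\lceil(1+\varepsilon)k\rceil,\qquad h_0=\lceil3k\rceil.$$

Call $Y=1-\xi\ge0$ the *loss* of a draw, and let $Y_1,Y_2,\dots$ be independent copies.

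*Step 1: Two estimates.* For $j\le h_-$, either hypothesis gives

$$P(Y_1+\dots+Y_j\le\varepsilon)\ge P(Y\le\varepsilon/h_-)^{h_-}=m^{-(1-\varepsilon)/2+o(1)}.\tag{17}$$

Let $j\ge k$ and $\eta\in(0,1)$. If $Y_1+\dots+Y_j\le k^\eta$, then at most $\eta j$ terms exceed $y=k^{\eta-1}/\eta$. There are at most $(e/\eta)^{\eta j}$ possible sets of such terms. Moreover, $P(Y\le y)\le\exp(-(1-\eta-o(1))\lambda)$. The probability of the event is thus at most

$$\exp\big(j\eta\ln(e/\eta)-j((1-\eta)^2-o(1))\lambda\big).$$

Since $\lambda$ is bounded away from zero, $\eta$ can be fixed so small that, for large $m$,

$$P(Y_1+\dots+Y_j\le k^\eta)\le\exp\Big(-\frac{j\lambda}{1+\varepsilon/2}\Big).\tag{18}$$

This is at most $m^{-(1+\varepsilon)/(2+\varepsilon)}$ for $j=h_+$, and at most $m^{-3/(2+\varepsilon)}$ for $j=h_0$. Note that $(1+\varepsilon)/(2+\varepsilon)>1/2$ and $3/(2+\varepsilon)>1$.

*Step 2: Upper bound on the delay.* Let $D=L-(B_L-B_0)$. By (5), (17), and Lemma 6.1, typically every admissible $[s,t]\subset[1,L]$ with at most $h_-$ elements satisfies $B_t-B_{s-1}\ge t-s-\varepsilon$. Summing over an optimal partition gives

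$$D\le(1+\varepsilon)Q_{h_-}(L).\tag{19}$$

*Step 3: Lower bound on the delay.* By (14), (18), and Lemma 6.1, the following properties typically hold.

- $V:=V([1,L])\le12\log_2\ell$.
- For $1\le s\le L$, each label of $C(s,s+1)$ loses more than $k^\eta$ in its first $h_+$ draws after $s$.
- For $0\le s\le L$, each label $i\le N_{s+1}$ loses more than $k^\eta$ in its first $h_0$ draws after $s$.

Any subinterval of $[1,L]$ with $j$ elements can be split into at most $V\lceil j/h_+\rceil$ admissible pieces with at most $h_+$ elements. To do so, cut it into $\lceil j/h_+\rceil$ blocks with at most $h_+$ elements. In each block, start a new piece at each record from the first point of the block.

Consider the lineage decomposition. An interval $[s,t]$ contributes to $D$ one unit plus the losses of its $t-s$ draws. If it has at most $h_+$ elements, keep it as a single piece. If it has $j>h_+$ elements, its contribution is at least

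$$k^\eta\max\big(1,\lfloor(j-1)/h_0\rfloor\big).$$

Since $V=o(k^\eta)$ and $h_0\le4h_+$, this exceeds $V\lceil j/h_+\rceil$ for large $m$. Split such an interval as described above.

The initial interval $[1,r]$ contributes at least $k^\eta\lfloor r/h_0\rfloor$, and it can be split into at most $V(4\lfloor r/h_0\rfloor+5)$ pieces. Altogether, typically,

$$Q_{h_+}(L)\le D+5V.\tag{20}$$

*Step 4: Conclusion.* The variables $D$ and $Q_{h_\pm}(L)$ are always $O(L)$, so the exceptional events contribute $o(1)$ to their means. Since $k^2=o(L)$, Lemma 4.2 together with (3), (19), and (20) gives

$$\frac\kappa{1+\varepsilon}-o(1)\le k(1-v)\le\kappa\,\frac{1+\varepsilon}{1-\varepsilon}+o(1).$$

Letting $\varepsilon\to0$ proves (9). □

### F. Proof of Theorem 4.3

Let $S_j=\xi_1+\dots+\xi_j$ be a sum of independent draws. For fixed $j\ge1$,

$$-\ln P(S_j>x)\sim(x/w(j))^\alpha\qquad\text{as }x\to\infty.\tag{21}$$

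To bound the probability from below when $\alpha\ge1$, require every term to exceed $x/j$. When $\alpha<1$, require the first term to exceed $x$ and the others to be nonnegative. To bound it from above, use $S_j\le w(j)(\sum_i|\xi_i|^\alpha)^{1/\alpha}$, the finiteness of $E\exp(c|\xi|^\alpha)$ for all $c<1$, and Markov's inequality.

Fix $L$ and $\varepsilon\in(0,1)$, and put $z=(\ell/2)^{1/\alpha}$. By (21), for fixed $c>0$,

$$P(S_j>c\,w(j)z)=m^{-c^\alpha/2+o(1)}.$$

Apply Lemma 6.1 b) with $c=1-\varepsilon$. Apply the two assertions of Lemma 6.1 c) with $c=1+\varepsilon$ and $c=3^{1/\alpha}$, respectively. By (5) and the lineage decomposition, typically

$$(1-\varepsilon)Z_L\le\frac{B_L-B_0}z\le(1+\varepsilon)Z_L+3^{1/\alpha}L^\beta.\tag{22}$$

The bound $P(W_t>x)\le mP(|\xi|>x)$ gives $E[W_t^2]=O(z^2)$. By (2) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(z)$ to the mean of $B_L-B_0$. Take expectations in (22) and use (3). Letting $m\to\infty$, then $\varepsilon\to0$, then $L\to\infty$ proves (10), since $\beta<1$.

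If $\alpha\le1$, every admissible interval with at least two elements has weight one and begins with an ascent $U_s<U_{s+1}$. Thus $Z_L$ is the largest number of disjoint ascents in $[1,L]$. A maximal increasing stretch of $j$ terms contains $\lfloor j/2\rfloor$ of them. A maximal increasing stretch of at least $j$ terms starts at a given time $s>1$ with probability $1/j!-1/(j+1)!$. Therefore

$$c_\alpha=\sum_{j=2,4,6,\dots}\Big(\frac1{j!}-\frac1{(j+1)!}\Big)=\frac1e.$$

For $\alpha>1$ the weights are no smaller, so $c_\alpha\ge1/e$. □

### G. Proof of Theorem 5.1

Fix $\varepsilon\in(0,1)$. The estimates (17), (18), and (21) concern only the draws. They are used here with $n^2$ in place of $m$, so that $k\sim\ln n/\lambda(n)$ and $z=(\ln n)^{1/\alpha}$.

*Arbitrary rules.* The lineage decomposition remains valid if the restrictions on intervals and labels are dropped. In each case, the gain over a block of generations is bounded by a function of the draws in that block alone. The law of large numbers over successive blocks then gives (13), on letting $\varepsilon\to0$.

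1) In the line model, take blocks of $\lceil(1+\varepsilon)\log_2n\rceil$ generations. A block without a stall requires a label which draws $+1$ throughout. Such a label exists with probability at most $n^{-\varepsilon}$.

2) Under (H1), take blocks of $h_+$ generations. By (18), with probability $1-o(1)$, the draws of every label have total loss greater than one. The gain is then at most $h_+-1$, whether or not the lineage contains a replacement.

3) Under (H3), take blocks of a fixed length $L$. With probability $1-o(1)$, every sum of $j$ consecutive draws of a label in the block is at most $(1+\varepsilon)w(j)z$. Since $w(j)\le c_\alpha^*(j+1)$, the gain is then at most $(1+\varepsilon)c_\alpha^*(L+1)z$. On the complementary event, bound the gain by $\sum_t\max_{i\le n}|\xi_t^i|$, which contributes $o(z)$ in mean as before. Let $L\to\infty$ after $n\to\infty$.

*The shuffled rule.* A given label is replaced at $s$ and mutates at the next $j$ generations with probability $(1-p)p^j$, independently of the other labels.

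1) In the line model, put $h=\lfloor(1-\varepsilon)\ln n/\ln(2/p)\rfloor$ and $L=h^2$. Except with probability at most $L\exp(-(1-p)n^\varepsilon)$, for every $s\le L$ some label is replaced at $s$ and then mutates $h$ times with draws $+1$. On this event, $B$ does not decrease up to time $L$, and successive stalls are more than $h$ apart. The delay is then at most $L/h+1$.

2) Under (H1), take $L=h_-$. Since $p^{h_-}=n^{-o(1)}$, (17) shows that some label is replaced at time $1$ and then mutates until time $L$ with total loss at most $\varepsilon$, except with probability $\exp(-n^{\varepsilon-o(1)})$. The mean delay is at most $1+\varepsilon+o(1)$.

3) Under (H3), take $L=j+1$, where $j$ attains $c_\alpha^*$. With probability $1-o(1)$, some label is replaced at time $1$ and then gains at least $(1-\varepsilon)w(j)z$ in $j$ mutations. The exceptional event again contributes $o(z)$.

In each case, (3) and $\varepsilon\to0$ give the required lower bound on $v'$. Under (H1) and (H3), the matching upper bound is (13). □

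## References

[1] J. Bérard and A. Bienvenüe, "Sharp asymptotic results for simplified mutation-selection algorithms," *Ann. Appl. Probab.*, vol. 13, no. 4, pp. 1534–1568, 2003.

[2] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Commun. Math. Phys.*, vol. 298, pp. 323–342, 2010.

[3] H.-G. Beyer, *The Theory of Evolution Strategies*. Berlin: Springer, 2001.

[4] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, pp. 2597–2604, 1997.

[5] F. Comets, J. Quastel, and A. F. Ramírez, "Last passage percolation and traveling fronts," *J. Stat. Phys.*, vol. 152, pp. 419–451, 2013.

[6] D.-C. Dang, T. Jansen, and P. K. Lehre, "Populations can be essential in tracking dynamic optima," *Algorithmica*, vol. 78, pp. 660–680, 2017.

[7] O. François, "An evolutionary strategy for global minimization and its Markov chain analysis," *IEEE Trans. Evol. Comput.*, vol. 2, no. 3, pp. 77–90, 1998.

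[8] O. François, "Global optimization with exploration/selection algorithms and simulated annealing," *Ann. Appl. Probab.*, vol. 12, no. 1, pp. 248–271, 2002.

[9] N. Glick, "Breaking records and breaking boards," *Amer. Math. Monthly*, vol. 85, pp. 2–26, 1978.

[10] J. Lengler and R. R. Ravi, "Runtime analysis of the $(\mu+1)$-ES in a homogenous progress model," arXiv:2606.13323, 2026.

[11] S. Schleimer, D. S. Wilkerson, and A. Aiken, "Winnowing: Local algorithms for document fingerprinting," in *Proc. ACM SIGMOD*, 2003, pp. 76–85.

[12] Y. Zhang *et al.*, "AE: An asymmetric extremum content defined chunking algorithm for fast and bandwidth-efficient data deduplication," in *Proc. IEEE INFOCOM*, 2015.
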